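\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\newcommand{\VV}{\mathcal V}
\newcommand{\Ptot}{P_{\mathrm{tot}}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\cost}{cost}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{What Does It Cost to Keep AI Training Jobs Out of Step?\\
A Sharp Response Inequality and Semicircle Detuning\\
Behind a Shared Power Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

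\begin{document}
\maketitle

\begin{abstract}
Training jobs behind a shared power cap are coupled by the throttle that enforces it, and they can phase-lock. Le Roux Tardif proposed to prevent this by detuning their iteration rates and estimated the cost to order of magnitude. That proposal rests on linear thresholds, which do not exclude locked states. We prove a nonlinear bound. If a continuum of phase oscillators with rate density $g$ is driven from uniform phases by any common, mean-zero, Lipschitz field $v(\varphi,t)$, its phase density $\rho$ satisfies
\[
\|\rho-1\|\le G\Bigl(\|\partial_\varphi v\|+\sqrt{\|\partial_\varphi v\|^2-\|v\|^2}\Bigr)
\]
in space-time $L^2$, where $G$ is the maximum modulus of the Cauchy transform of $g$. For semicircle, Lorentzian and Gaussian $g$ the bound is sharp at every value of $\|v\|/\|\partial_\varphi v\|$. We apply it to the iteration-averaged fleet model with a common Lipschitz waveform, any Lipschitz throttle and any delay. Dimension: the mean-field fleet loses its coherence from every finite-entropy state when the coupling satisfies $K<2/(\kappa G)$. Here $\kappa=1$ for sinusoidal waveforms, and $\kappa\le\sqrt{10}/3<1.055$ for the ramped two-level waveform of duty one half. Under the same condition, a fleet of $N$ jobs has root-mean-square swing $o(N)$ from every initial state. With independent Brownian jitter, smooth waveforms and bounded rates, the swing is $O(\sqrt N)$. Mitigate: for jobs of nominal rate $\bar\omega>2\kappa K$, the least throughput loss of a fixed detuning that is safe at every delay lies between $K/\bar\omega$ and $\kappa K/\bar\omega$. The upper bound comes from Wigner's semicircle law, which is exactly optimal for sinusoidal waveforms. We also give a sufficient criterion, with a weaker constant, that needs no averaging.
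\end{abstract}

%=====================================================================
\section{Introduction}

\paragraph{The phenomenon.}
A training job alternates between a high-power compute phase and a low-power communication phase. Le Roux Tardif \cite{LRT} observed that a shared power cap couples such jobs, because the throttle responds to their total power and slows only those that are computing. With enough control delay the coupling attracts. The aggregate swing of $N$ jobs then grows like $N$ instead of $\sqrt N$. Each harmonic of the waveform has its own attractive delays, so \cite{LRT} recommends spreading the iteration rates, which raises the linear threshold of every harmonic.

\paragraph{From the linear threshold to the operator's bill.}
Two things are missing before this can be used. The first is a guarantee. The simulations of \cite{LRT} show locked states surviving below the linear threshold, so a detuned fleet might still be locked by a restart and stay locked. The second is a price. A scheduler detunes a job by slowing it, and the operator needs to know which distribution of rates buys safety with the least lost work. In \cite{LRT} the loss is estimated to order of magnitude and its rigorous accounting is left open.

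\paragraph{The obstacle is the waveform.}
For sinusoidal coupling there is a global energy estimate \cite{Dietert}. It works because a sinusoidal field never mixes positive and negative Fourier modes of the phase density. A field with higher harmonics does mix them, and can refocus coherence that had dispersed. Locked states can then exist below the linear threshold of every harmonic \cite{KP}. We bound this effect by comparing two populations, one started at the beginning of a time interval and one run backward from its end.

\paragraph{Contributions.}
Each item is a theorem about the model named in it.
\begin{enumerate}[leftmargin=1.6em,itemsep=3pt]
\item \textbf{A sharp response inequality.} Theorem~\ref{thm:response} bounds the coherence that an arbitrary common field can produce in a continuum of detuned oscillators. It assumes neither smallness nor stationarity. For sinusoidal fields it says that the nonlinear gain equals the linear gain.
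\item \textbf{A global threshold.} In the averaged model, $2/G$ is the linear threshold of the fundamental at the worst delay. Below $2/(\kappa G)$, no delay or throttle sustains macroscopic coherence (Theorem~\ref{thm:global}). For the ramped half-duty waveform these two thresholds differ by less than $6\%$.
\item \textbf{The price of phase scattering.} In the averaged model, and among fixed detunings, the least throughput loss is exactly $K/\bar\omega$ for sinusoidal waveforms. For the ramped half-duty waveform it is at most $5.5\%$ larger. Semicircle detuning achieves both bounds (Theorem~\ref{thm:price}).
\item \textbf{The unaveraged model.} The global threshold carries over to the original equations in the weak-coupling limit. A weaker explicit criterion holds at fixed coupling (Theorem~\ref{thm:full}).
\end{enumerate}

\paragraph{Scope.}
All jobs share one waveform and one power domain, and throttling changes their speed but not their power levels. The lower bound on the price concerns rates fixed in advance. Schedules that vary in time or use phase measurements may be cheaper.

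\paragraph{Outline.}
Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} states the results. Sections~\ref{sec:related}--\ref{sec:conclusion} discuss earlier work, a closed-form check and the limits. The proofs are in the appendices.

%=====================================================================
\section{Preliminaries}\label{sec:prelim}

\subsection{Order parameters and the Cauchy transform}
On $\TT=\R/2\pi\mathbb Z$, let $\langle\cdot\rangle$ be the average and $\|\cdot\|$ the $L^2$ norm for $\dd\varphi/2\pi$. Densities refer to this measure, so incoherence is $\rho=1$. A prime on a function of phase denotes $\partial_\varphi$. The order parameters of a phase distribution $\rho$ are
\[
Z_m=\int e^{\ii m\varphi}\,\dd\rho,\qquad r_m=|Z_m|,\qquad\text{so that}\quad \|\rho-1\|^2=2\sum_{m\ge1}r_m^2 .
\]
We write $\|F\|_T^2=\int_0^T\|F(t)\|^2\dd t$ and $\Av[x]=\limsup_{T\to\infty}T^{-1}\int_0^Tx\,\dd t$. For a probability distribution $g$ of rates, put
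\[
\CC_g(z)=\int\frac{g(\dd\omega)}{z-\omega},\qquad G=G(g)=\sup_{z\notin\R}|\CC_g(z)| .
\]
A Lorentzian of half-width $\gamma$ has $G=1/\gamma$. The semicircle law of centre $\mu$ and radius $\Delta$ has density $\frac{2}{\pi\Delta^2}\sqrt{\Delta^2-(\omega-\mu)^2}$. For it,
\begin{equation}\label{eq:semi}
\CC_g(z)=\frac{2w}{\Delta}\quad\text{where}\quad z=\mu+\frac\Delta2\Bigl(w+\frac1w\Bigr),\ |w|<1,\qquad\text{so}\quad G=\frac2\Delta .
\end{equation}

\subsection{Hardy spaces and entropy}
The Hilbert transform $\HH h(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int h(x)(\omega-x)^{-1}\dd x$ is an antisymmetric isometry of $L^2(\R)$. Let $H^p_+$ be the Hardy spaces of the upper half-plane. We use three standard facts \cite{Garnett}.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item $H^2_+$ consists of the functions $h+\ii\HH h$ with $h\in L^2$ real.
\item Every $\Theta\in H^1_+$ is a product $\Psi_1\Psi_2$ with $\Psi_j\in H^2_+$ and $|\Psi_j|^2=|\Theta|$ on $\R$.
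\item If $G<\infty$, then $g$ has a density and $|g+\ii\HH g|\le G/\pi$ almost everywhere.
\end{itemize}
The entropy of a probability density $f$ on $\TT$ is $S(f)=\langle f\log f\rangle$. The dual form of the Lebedev--Milin inequality \cite[Proposition 2.2]{MR} bounds its Fourier coefficients:
\begin{equation}\label{eq:LM}
\sum_{m\ne0}\frac{|\hat f_m|^2}{|m|}\le 2S(f).
\end{equation}

%=====================================================================
\section{From throttled jobs to a feedback loop}\label{sec:model}

\subsection{Standing assumptions and notation}
For jobs with a common power waveform $P$ and a common gate $\chi$, the model of \cite{LRT} is
\begin{equation}\label{eq:full}
\dot\varphi_j=\omega_j\Bigl[1-\chi(\varphi_j)\,U\bigl(\Ptot(t-\tau)/N\bigr)\Bigr],\qquad \Ptot=\sum_{j=1}^NP(\varphi_j).
\end{equation}
Here $U(p)$ stands for the throttle $\eta h(Np-P_{\mathrm{cap}})$ of that paper. An initial state is a continuous history on $[-\tau,0]$.

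\begin{assumption}[Waveforms]\label{ass:wave}
$P$ and $\chi$ are Lipschitz. Their $m$-th harmonics have amplitudes $c_m$ and $\chi_m$, with $c_1,\chi_1>0$. This covers two-level waveforms with finite ramps and their Fourier truncations. Cost: a mix of different waveforms is not treated.
\end{assumption}

\begin{assumption}[Throttle and delay]\label{ass:throttle}
$U$ is $k$-Lipschitz, with $k$ independent of $N$, and $\tau\ge0$ is arbitrary. Rectified and saturating throttles are allowed. With $\bar\omega$ the nominal rate, the coupling is $K=\frac12\bar\omega k\chi_1c_1$, as in \cite{LRT}.
\end{assumption}

\begin{assumption}[Rates]\label{ass:rates}
The rate density $g$ has $G<\infty$. In a fleet of $N$ jobs, $\omega_j$ is the quantile of $g$ at level $(j-\frac12)/N$.
\end{assumption}

\subsection{The averaged model}
At weak coupling and narrow spread, all phases advance nearly together during one iteration. Averaging \eqref{eq:full} over this common advance $x$ gives
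\begin{equation}\label{eq:avg}
\dot\varphi_j=\omega_j+\VV[\rho(t-\tau)](\varphi_j),\qquad
\VV[\rho](\varphi)=-\bar\omega\int_\TT\chi(\varphi+x)\,U(p_\rho(x))\,\frac{\dd x}{2\pi},
\end{equation}
where $\rho$ is the empirical phase distribution and $p_\rho(x)=\int P(\varphi+x)\,\dd\rho(\varphi)$. This keeps the nonlinear throttle, the true delay and every harmonic. In the mean-field version, the jobs of rate $\omega$ have phase density $f_\omega$, and
\begin{equation}\label{eq:transport}
\partial_tf_\omega+\bigl((\omega+v)f_\omega\bigr)'=0,\qquad \rho=\int g(\omega)f_\omega\,\dd\omega,
\end{equation}
with $v(\cdot,t)=\VV[\rho(t-\tau)]$.

For the linear throttle $U(p)=k(p-\langle P\rangle)$,
\[
\VV[\rho](\varphi)=-\sum_{m\ge1}K_m\Re\bigl(Z_me^{-\ii(m\varphi+\vartheta_m)}\bigr),\qquad K_m=\tfrac12\bar\omega k\chi_mc_m,
\]
where $\vartheta_m\in(-\pi,\pi]$ is the misalignment of the $m$-th harmonics of $P$ and $\chi$. This is the coupling derived in \cite{LRT}. Linearizing \eqref{eq:transport} at $f=1$, a mode $Z_m\propto e^{\ii m\zeta t}$ grows exactly when
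\begin{equation}\label{eq:disp}
1=-\tfrac12K_m\,e^{-\ii(\vartheta_m+m\zeta\tau)}\,\CC_g(\zeta),\qquad \Im\zeta<0 .
\end{equation}

\subsection{The waveform factor}
For a field $v$ on $\TT\times[0,T]$, define
\begin{equation}\label{eq:N}
A=\|v'\|_T,\qquad V=\|v-\langle v\rangle\|_T,\qquad \NN_T(v)=A+\sqrt{A^2-V^2}.
\end{equation}
The square root sees only the harmonics $m\ge2$. Put $c_*=\max_m mc_m$, $b_m=\chi_m/\chi_1$, and
\begin{equation}\label{eq:kappa}
\kappa=\frac{c_*}{c_1}\ \sup_{x_m\ge0,\ \sum x_m=1}\Bigl[\Bigl(\sum_{m\ge1} b_m^2x_m\Bigr)^{1/2}+\Bigl(\sum_{m\ge1}(1-m^{-2})\,b_m^2x_m\Bigr)^{1/2}\Bigr].
\end{equation}

\begin{proposition}[Gain of the throttle]\label{prop:gain}
Under Assumptions~\ref{ass:wave}--\ref{ass:throttle}, every path of phase distributions satisfies
\begin{equation}\label{eq:gain}
\NN_T(\VV[\rho])\le\frac{K\kappa}{c_*}\|p_\rho'\|_T\le\frac{K\kappa}{2}\|\rho-1\|_T .
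\end{equation}
The first two derivatives of $\VV[\rho]$ are bounded uniformly in $\rho$. Sinusoidal waveforms have $\kappa=1$. Two-level waveforms of duty $\delta$, with linear ramps or Fourier truncation, have $\kappa\le2/\sin\pi\delta$. For $\delta=\frac12$ they have $\kappa\le\sqrt{10}/3$.
\end{proposition}

\begin{proof}
Let $u=U(p_\rho)$, so that $\|u'\|\le k\|p_\rho'\|$. The $m$-th Fourier coefficient of $\VV[\rho]$ has modulus $\frac12\bar\omega\chi_m|\hat u_m|$. Taking $x_m$ to be the share of harmonic $m$ in $\|u'\|_T^2$ gives the first inequality. The second follows from $\|p_\rho'\|^2=\frac12\sum m^2c_m^2r_m^2$. Also $|\VV[\rho]''|\le\bar\omega k\|\chi'\|\|P'\|$, which bounds the first derivative too.

For two-level waveforms, $mc_m/c_1$ and $mb_m$ are at most $|\sin\pi m\delta|/\sin\pi\delta$. Ramps and truncation only reduce these ratios, because $|\sin mx|\le m|\sin x|$. Hence $b_m\le1$ and $\kappa\le2/\sin\pi\delta$. For $\delta=\frac12$ we have $c_*=c_1$, $b_2=0$ and $b_m\le1/m$. With $t^2=\frac89(1-x_1)$, the bracket in \eqref{eq:kappa} is then at most $\sqrt{1-t^2}+t/3\le\sqrt{10}/3$.
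\end{proof}

%=====================================================================
\section{Analysis}\label{sec:analysis}

\subsection{The response inequality}
Proposition~\ref{prop:gain} bounds the field in terms of the coherence. The main theorem bounds the coherence in terms of the field, whatever produces that field.

\begin{theorem}[Nonlinear response]\label{thm:response}
Let $G<\infty$. Let $v$ be bounded and measurable on $\TT\times[0,T]$, and Lipschitz in $\varphi$ uniformly in $t$. Let the probability densities $f_\omega$ solve \eqref{eq:transport}.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item If $f_\omega(0)=1$ for all $\omega$, then $\|\rho-1\|_T\le G\,\NN_T(v)$.
\item In general, put $\Sigma=\int_{\{g>0\}}\min\{S(f_\omega(0)),S(f_\omega(T))\}\,\dd\omega$ and $B=A+\sqrt\Sigma$. Then
\[
\|\rho-1\|_T^2\le G^2\bigl(B+\sqrt{B^2-V^2}\bigr)^2+4\pi G .
\]
\item Suppose $g$ is continuous at a point $\omega_0$ with $\pi g(\omega_0)=G$, as the semicircle, Lorentzian and Gaussian laws are. For each prescribed ratio $V/A\in(0,1]$, the constant $G$ in (i) cannot be lowered uniformly in $T$.
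\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
An exact identity expresses the time integral of the squared coherence through two quantities at each rate. They are the concentration of $f_\omega$ at the ends of the interval and the mean phase displacement. Entropy controls the first. The second is nearly the same for all solutions, so it can be estimated on the least concentrated mixture of a forward and a backward solution. The full proof is in Appendix~\ref{app:response}.
\end{proof}

Since $B+\sqrt{B^2-V^2}\le\NN_T(v)+2\sqrt\Sigma+(2A\sqrt\Sigma)^{1/2}$, part (ii) gives, for every $\epsilon>0$,
\begin{equation}\label{eq:usable}
\|\rho-1\|_T\le(1+\epsilon)\,G\,\NN_T(v)+C(\epsilon,G)\,(1+\sqrt\Sigma).
\end{equation}

\subsection{A global threshold}

\begin{theorem}[Detuning dissolves locked states]\label{thm:global}
Under Assumptions~\ref{ass:wave}--\ref{ass:rates}, suppose that
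\begin{equation}\label{eq:criterion}
K\kappa\,G<2 .
\end{equation}
Then the averaged model has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item Every mean-field solution with $\Sigma_0=\int_{\{g>0\}}S(f_\omega(0))\,\dd\omega<\infty$ satisfies
\[
\int_0^\infty\|\rho(t)-1\|^2\dd t\le C(1+\tau+\Sigma_0),
\]
and $r_m(t)\to0$ for every $m\ge1$.
\item For the $N$-job system \eqref{eq:avg}, each $\Av[r_m^2]$ and also $\Av[(\Ptot/N-\langle P\rangle)^2]$ tend to $0$ as $N\to\infty$. The convergence is uniform over all delays and all initial states.
\item Suppose also that $P,\chi$ are smooth and that $g$ has bounded support. Add independent Brownian jitter $\sqrt{2D}\,\dd W_j$ to \eqref{eq:avg}, with any fixed $D>0$. Then
\[
\Av\bigl[\mathbb E(\Ptot-N\langle P\rangle)^2\bigr]\le C_D\,N .
\]
\end{enumerate}
The constants do not depend on $N$, $\tau$ or the initial state. Proof in Appendix~\ref{app:global}.
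\end{theorem}

\subsection{The price of phase scattering}
Consider jobs that could all run at the rate $\bar\omega$. A \emph{detuning} is a probability measure $g$ with compact support in $(0,\bar\omega]$. Its cost is $\cost(g)=\bar\omega-\int\omega\,g(\dd\omega)$, so that $\cost(g)/\bar\omega$ is the fraction of nominal throughput given up.

Fix the waveforms and $K$. We call $g$ \emph{safe} if, at every delay, two things hold: \eqref{eq:disp} has no solution, and $g$ has a density for which the conclusions of Theorem~\ref{thm:global}(i)--(ii) hold for every $k$-Lipschitz throttle.

\begin{theorem}[Semicircle detuning]\label{thm:price}
Under Assumptions~\ref{ass:wave}--\ref{ass:throttle}, the following hold in the averaged model.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item Every detuning satisfies $2/G\le\cost(g)$. If $\cost(g)=\Delta>0$, equality holds only for the semicircle law on $[\bar\omega-2\Delta,\bar\omega]$.
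\item If a detuning has $KG>2$, then incoherence has a growing mode for the linear throttle at some delay. For sinusoidal waveforms there is also a delay at which a mean-field state rotates with constant $r_1>0$.
\item The semicircle law on $[\bar\omega-2\Delta,\bar\omega]$ is safe whenever $\kappa K<\Delta<\bar\omega/2$.
\end{enumerate}
Consequently, if $\kappa K<\bar\omega/2$,
\begin{equation}\label{eq:price}
K\ \le\ \inf\{\cost(g):g\text{ is safe}\}\ \le\ \kappa K .
\end{equation}
Proof in Appendix~\ref{app:price}.
\end{theorem}

For sinusoidal waveforms the two sides of \eqref{eq:price} agree. The semicircle is then the only detuning of cost $\Delta<\bar\omega/2$ that is safe for all $K<\Delta$.

\subsection{Without averaging}

\begin{theorem}[The original equations]\label{thm:full}
Under Assumptions~\ref{ass:wave}--\ref{ass:rates}, let $g$ have compact support in $(0,\infty)$. The following limits for \eqref{eq:full} are uniform over delays and initial states.
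\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item Assume \eqref{eq:criterion}. Replace $U$ by $\varepsilon U$ and $\omega_j$ by $\bar\omega+\varepsilon(\omega_j-\bar\omega)$, which leaves $KG$ unchanged. Then $\Av[r_m^2]\to0$ for every $m\ge1$ as $\varepsilon\to0$ and $N\to\infty$.
\item Let $P,\chi\in C^2$, $0\le\chi\le1$ and $0\le U\le1-\ell$ with $\ell>0$. Suppose
\begin{equation}\label{eq:fullcrit}
k\,\|P'\|\,G_1<\ell^{3/2},\qquad G_1=\sup_{z\notin\R}|z\,\CC_g(z)-1| .
\end{equation}
Then there is a constant $p_*$ such that $\Av[(\Ptot/N-p_*)^2]\to0$ as $N\to\infty$.
\end{enumerate}
Proof in Appendix~\ref{app:full}.
\end{theorem}

By \eqref{eq:semi}, the semicircle detuning of cost $\Delta$ has $G_1=2\bar\omega/\Delta-1$. So any $\Delta<\bar\omega/2$ with $\Delta/\bar\omega\ge2k\|P'\|\ell^{-3/2}$ satisfies \eqref{eq:fullcrit}.

%=====================================================================
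\section{Related work}\label{sec:related}

\paragraph{Training loads.}
The model \eqref{eq:full}, its harmonic-by-harmonic linear thresholds and the idea of phase-scattering scheduling come from \cite{LRT}. What is added here is a global guarantee and a solution of the resulting design problem.

\paragraph{Stability of incoherence.}
The linear theory is due to Strogatz and Mirollo \cite{SM} and, with delay, to Yeung and Strogatz \cite{YS}. Local nonlinear damping is proved in \cite{Dietert,FGG}. The closest global result we know is Dietert's \cite[Theorem 1]{Dietert}. For sine coupling without delay and square-integrable data, he shows that $\int r_1^2\,\dd t<\infty$ when $K<2/\int_0^\infty|\hat g|$. One always has $G\le\int_0^\infty|\hat g|$, with strict inequality for the semicircle, so our threshold improves on his even for one harmonic. The main difference is that Theorem~\ref{thm:response} allows every harmonic. Komarov and Pikovsky \cite{KP} found locked states below the linear threshold for two-harmonic coupling, which indicates that some waveform factor is needed. The rotating states in Theorem~\ref{thm:price}(ii) are those of Sakaguchi and Kuramoto \cite{SK}.

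\paragraph{Borrowed tools.}
The entropy balance appears for the Kuramoto equation in \cite{BCM}. Mun and Rosenzweig \cite{MR} use \eqref{eq:LM} to locate phase transitions of noisy gradient systems of identical particles. Lemma~\ref{lem:identity} below is a positive-commutator identity in the manner of Kato \cite{Kato}. The duality step follows Helson and Szeg\H{o} \cite{HS}. For sinusoidal fields, the entropy bound \eqref{eq:budget} is one half of the nonlinear Plancherel identity for $SU(1,1)$ scattering \cite{TT}. Theorem~\ref{thm:price}(i) is a variant of the classical extremal property of the Joukowski map.

%=====================================================================
\section{A closed-form check}\label{sec:check}
For $0\le y<1$, define the skewed sinusoid
\begin{equation}\label{eq:skew}
w_y(\theta)=\begin{cases}\cos\frac{\theta}{1-y},&0\le\theta\le\pi(1-y),\\[3pt] \cos\frac{\theta}{1+y},&-\pi(1+y)\le\theta\le0.\end{cases}
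\end{equation}
It has mean zero, $\|w_y\|^2=\frac12$ and $\|w_y'\|^2=\frac1{2(1-y^2)}$. Drive the semicircle population of centre $\mu$ and radius $\Delta$ with $v=\Delta w_y(\varphi-\mu t)$. Almost every job locks on the decreasing arc, where the limiting density is $\frac4{1-y}\sin^2\frac\theta{1-y}$. For this state,
\[
\|\rho-1\|^2=\frac{2+y}{1-y},\qquad\text{while}\qquad \frac{G^2\NN_T(v)^2}{T}=\frac{2+2y}{1-y}.
\]
At $y=0$ the bound per unit time is therefore attained by a fully locked fleet.

%=====================================================================
\section{Discussion}

\paragraph{Dimensioning.}
In the averaged model, a half-duty fleet with $K=0.02\,\bar\omega$ must give up at least $2\%$ of its throughput to fixed detuning, and $2.11\%$ suffices. The operator does not need to know the delay. The shape of the detuning matters. A uniform density has $G=\infty$, because $\CC_g$ diverges logarithmically at its edges, so it is not safe at any $K>0$. The semicircle has constant $|\CC_g|$ across its support and offers the delay no weak frequency.

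\paragraph{Hysteresis.}
For Lorentzian rates and the half-duty waveform, Theorem~\ref{thm:global}(ii) excludes persistent macroscopic coherence below $0.948\times2\gamma$. The simulations in \cite{LRT} report a locked branch down to about $0.6\times2\gamma$, for \eqref{eq:full} at $\gamma=0.2\,\bar\omega$. That part of the branch cannot be a long-time, large-$N$ state of \eqref{eq:avg}. It must come from terms that averaging discards or from the finite size and length of the runs.

\paragraph{Limits.}
For the half-duty waveform we have not closed the gap between $1$ and $\sqrt{10}/3$ in \eqref{eq:price}. The lower bound there is proved only for the averaged model. Without jitter we obtain $o(N)$ with no rate, and the constant $C_D$ may blow up as $D\to0$. Criterion \eqref{eq:fullcrit} is not claimed to be sharp. Nothing here tests the model against facility data.

%=====================================================================
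\section{Conclusion}\label{sec:conclusion}
The number $G$ that governs the linear response of a detuned population also governs its nonlinear response, up to a sharp factor that measures the higher harmonics of the field. In the averaged fleet model this makes rate diversity a global guarantee. It also nearly reduces the choice of a fixed detuning to minimizing $G$ at given cost, a problem that the semicircle law solves.

%=====================================================================
\appendix
\section{Proof of the response inequality}\label{app:response}

\paragraph{Reductions.}
Assume $\Sigma<\infty$. Passing to a frame that rotates at speed $\langle v\rangle(t)$, we may assume $\langle v\rangle=0$. Where $g=0$, replace $f_\omega$ by the solution that is uniform at time $0$. For each $\omega$, call the endpoint of $[0,T]$ at which $f_\omega$ has smaller entropy its \emph{anchor}, choosing $0$ in a tie.

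Approximate $v$ by mean-zero fields $v_n\in C_c^\infty(\TT\times(0,T))$ with $\|v_n'-v'\|_T\to0$. At each anchor, convolve the density with a heat kernel of vanishing width, and then evolve it with $v_n$. The anchor entropies do not increase. The flows converge uniformly by Gronwall's inequality, so each $Z_m(t)$ converges. By Fatou's lemma it suffices to treat the approximations, with the same anchors.

Thus $v$ is smooth, and we extend it by zero to all $t\in\R$. The densities are smooth, positive and bounded uniformly in $\omega$. The anchor entropies $\sigma(\omega)$ satisfy $\int_\R\sigma\le\Sigma$.

\paragraph{Step 1 -- an exact identity.}
Let $F_\omega$ be either $f_\omega-1$ for such a family of solutions (set $\iota=1$), or the difference of two families (set $\iota=0$). Then $\langle F\rangle=0$ and
\begin{equation}\label{eq:F}
J\partial_tF=-\omega F-\Pi(vF)-\iota v,
\end{equation}
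where $\Pi$ removes the mean and $J$ is the mean-zero primitive in $\varphi$. Define the bounded functions
\[
E_F(\omega)=\sum_{m\ne0}\frac{|\hat F_m(\omega,0)|^2+|\hat F_m(\omega,T)|^2}{|m|},\qquad d_F(\omega)=\int_0^T\langle vF_\omega\rangle\,\dd t .
\]

\begin{lemma}\label{lem:identity}
For real $h\in L^1\cap L^2(\R)$,
\begin{equation}\label{eq:identity}
\int_\R\Bigl\|\int hF_\omega(t)\,\dd\omega\Bigr\|^2\dd t=\pi\int\bigl(h^2E_F+2\iota\,h\,(\HH h)\,d_F\bigr)\dd\omega .
\end{equation}
The right side is nonnegative for every real $h\in L^2$.
\end{lemma}

\begin{proof}
First let $h$ have compact support, and put $M(t)=\pi\int\langle hF\;\HH(hJF)\rangle\,\dd\omega$. The operators $\HH$ and $J$ act on different variables and are antisymmetric, so $\HH J$ is symmetric. By \eqref{eq:F},
\[
\dot M=-2\pi\int\bigl\langle hF\,\bigl[\HH(\omega hF)+v\HH(hF)+\iota v\HH h\bigr]\bigr\rangle\,\dd\omega .
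\]
Fix $\varphi$ and write $Y=hF$. Then $\int Y\HH Y=0$. The commutator formula $\omega\HH Y-\HH(\omega Y)=\frac1\pi\int Y$ gives $-2\pi\int Y\HH(\omega Y)=(\int Y)^2$. Hence
\[
\dot M=\Bigl\|\int hF\,\dd\omega\Bigr\|^2-2\pi\iota\int h\,(\HH h)\,\langle vF\rangle\,\dd\omega .
\]
For $t\ge T$ we have $\hat F_m(\omega,t)=e^{-\ii m\omega(t-T)}\hat F_m(\omega,T)$. The operator $\HH$ multiplies $e^{\ii\xi\omega}$ by $-\ii\operatorname{sgn}\xi$, and $J$ multiplies $\hat F_m$ by $1/(\ii m)$. Plancherel's theorem and dominated convergence therefore give
\[
M(+\infty)=\pi\int h^2\sum_{m\ne0}\frac{|\hat F_m(\omega,T)|^2}{|m|}\,\dd\omega .
\]
Likewise $M(-\infty)$ is minus the same expression at time $0$. Integrating $\dot M$ proves \eqref{eq:identity}. Its right side is a bounded quadratic form on $L^2$, so both assertions extend by truncating $h$.
\end{proof}

\paragraph{Step 2 -- the displacement.}
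Let $\iota=1$, and write $d_f$ and $E_f$ for $d_{f-1}$ and $E_{f-1}$. If $\Phi$ is the lifted flow map from time $0$ to time $T$ at rate $\omega$, then $d_f=\langle(\Phi-\mathrm{id})f_\omega(0)\rangle-\omega T$. The oscillation of $\Phi-\mathrm{id}$ is at most $2\pi$. So any two solutions $f,\tilde f$ satisfy
\begin{equation}\label{eq:dclose}
|d_f-d_{\tilde f}|\le2\pi,\qquad\text{and}\qquad d_f=d_{\tilde f}\quad\text{if } f(0)=1=\tilde f(T).
\end{equation}
For the second claim, note that $\tilde f(0)=\Phi'$ and $\langle(\Phi-\mathrm{id})(\Phi'-1)\rangle=0$.

For a mean-zero $\psi\in C_c^\infty(\TT\times\R)$, equation \eqref{eq:F} gives
\[
\omega\int\langle\psi F\rangle\,\dd t=-\int\langle\psi v\rangle\,\dd t-\int\bigl\langle(\Pi(v\psi)+J\partial_t\psi)F\bigr\rangle\,\dd t .
\]
Since $\langle|F|\rangle\le2$, it follows that $\int\langle\psi F\rangle\,\dd t=O(1/|\omega|)$ for every such $\psi$. Now take $\psi=v$ and apply this bound to the last integral. We find that $\omega d_f(\omega)$ is bounded and
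\begin{equation}\label{eq:dasym}
\omega\,d_f(\omega)\to-V^2\qquad(|\omega|\to\infty).
\end{equation}

\paragraph{Step 3 -- the entropy budget.}
Let $\tilde f_\omega$ be the solution that is uniform at the endpoint opposite to the anchor. Let $s(\omega)$ be the entropy of $f_\omega$ at that endpoint, and let $\tilde s(\omega)$ be the entropy of $\tilde f_\omega$ at the anchor. Every solution obeys $\frac{\dd}{\dd t}S(f)=-\langle v'f\rangle$. Therefore
\[
s+\tilde s-\sigma=\pm\int_0^T\langle v'(f_\omega-\tilde f_\omega)\rangle\,\dd t,
\]
with a sign determined by the anchor. By \eqref{eq:LM},
\[
E_{f-\tilde f}\le2s+2(\sqrt\sigma+\sqrt{\tilde s})^2\le2(\sqrt{s+\tilde s}+\sqrt\sigma)^2 .
\]
Apply Lemma~\ref{lem:identity} to $f-\tilde f$, with $h$ equal to that sign on $[-R,R]$ and zero elsewhere. Let $\Lambda_R$ and $\Sigma_R$ be the integrals of $s+\tilde s$ and $\sigma$ over $[-R,R]$. The Cauchy--Schwarz and Minkowski inequalities give
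\[
\Lambda_R-\Sigma_R\le A\sqrt{2\pi}\,\bigl(\sqrt{\Lambda_R}+\sqrt{\Sigma_R}\bigr).
\]
Cancel the common factor and let $R\to\infty$. With $\Lambda=\int_\R(s+\tilde s)$, we obtain
\begin{equation}\label{eq:budget}
\sqrt\Lambda\le\sqrt{2\pi}\,A+\sqrt\Sigma .
\end{equation}

Fix $\epsilon>0$ and define the bounded, integrable functions
\[
a=2s+2(1+\epsilon^{-1})\sigma,\qquad \tilde a=2(1+\epsilon)\tilde s,\qquad n=a+\tilde a .
\]
By \eqref{eq:LM}, for $0\le\lambda\le1$,
\begin{equation}\label{eq:mix}
E_{\lambda f+(1-\lambda)\tilde f}\le2\lambda^2s+2\bigl(\lambda\sqrt\sigma+(1-\lambda)\sqrt{\tilde s}\bigr)^2\le\lambda^2a+(1-\lambda)^2\tilde a .
\end{equation}
By \eqref{eq:budget},
\begin{equation}\label{eq:n}
\inf_{\epsilon>0}\int n\le2(\sqrt\Lambda+\sqrt\Sigma)^2\le4\pi B^2 .
\end{equation}

\paragraph{Step 4 -- duality.}
Take $\lambda(\omega)=\tilde a/n$ and $a_0=a\tilde a/n$, with $\lambda=1$ and $a_0=0$ where $n=0$. The mixture $f^0=\lambda f+(1-\lambda)\tilde f$ is again a family of solutions, and $E_{f^0}\le a_0$ by \eqref{eq:mix}. Write $d_0=d_{f^0}$. For $\Psi=h+\ii\HH h$ and real $E,d$ we have
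\begin{equation}\label{eq:algebra}
2\bigl(h^2E+2h(\HH h)d\bigr)=|\Psi|^2E+\Re\bigl[\Psi^2(E-2\ii d)\bigr].
\end{equation}
By Lemma~\ref{lem:identity}, the integral of this expression is nonnegative when $(E,d)=(a_0,d_0)$. Multiplying $\Psi$ by a unimodular constant gives
\[
\Bigl|\int\Psi^2(a_0-2\ii d_0)\Bigr|\le\int|\Psi|^2a_0\qquad(\Psi\in H^2_+).
\]
Given $\Theta\in H^1_+$, factor it as in Section~\ref{sec:prelim} and write $4\Psi_1\Psi_2=(\Psi_1+\Psi_2)^2-(\Psi_1-\Psi_2)^2$. This yields $|\int\Theta(a_0-2\ii d_0)|\le\int|\Theta|a_0$.

By the Hahn--Banach theorem in $L^1(\R)$, there is a function $\beta$ with $|\beta|\le1$ such that $\int\Theta(a_0-2\ii d_0)=-\int\Theta\beta a_0$ for all $\Theta\in H^1_+$. The integrable function $q=(1+\beta)a_0$ then satisfies
\begin{equation}\label{eq:q}
\int\Theta q=2\ii\int\Theta d_0\quad(\Theta\in H^1_+),\qquad |q|^2\le2a_0\Re q,\qquad 0\le\Re q\le2a_0 .
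\end{equation}
Take $\Theta=(1-\ii\omega/L)^{-2}$ and substitute $\omega=Lx$. The real part of the first relation is
\[
\Re\int\Theta q=-4\int\frac{Lx\,d_0(Lx)}{(1+x^2)^2}\,\dd x .
\]
Let $L\to\infty$. By \eqref{eq:dasym} and dominated convergence,
\begin{equation}\label{eq:mass}
\int\Re q=2\pi V^2 .
\end{equation}

\paragraph{Step 5 -- a pointwise estimate.}
Apply Lemma~\ref{lem:identity} to $f$ with $h=g$, and use $E_f\le a$. By \eqref{eq:dclose}, replacing $d_f$ by $d_0$ causes an error
\[
\mathcal E\le4\pi^2\int g\,|\HH g|\le4\pi G .
\]
In case (i) every anchor is $0$ and $d_f=d_{\tilde f}=d_0$, so $\mathcal E=0$. With $\Psi=g+\ii\HH g$, relations \eqref{eq:algebra} and \eqref{eq:q} give
\begin{equation}\label{eq:almost}
\|\rho-1\|_T^2\le\frac\pi2\int\Bigl(|\Psi|^2a+\Re[\Psi^2(a-q)]\Bigr)+\mathcal E\le\frac{G^2}{2\pi}\int\bigl(a+|a-q|\bigr)+\mathcal E .
\end{equation}
The last integrand vanishes where $n=0$. Elsewhere, $\Re q\le2a_0$ implies $1-2\Re q/n\ge(a-\tilde a)^2/n^2$. So $w=(1-2\Re q/n)^{1/2}$ is real, and $a\le n(1+w)/2$. Since $a-a_0=a^2/n$, we also have
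\[
|a-q|^2\le a^2-2(a-a_0)\Re q=a^2w^2 .
\]
Hence
\[
a+|a-q|\le\tfrac12n(1+w)^2=\tfrac12\bigl(\sqrt n+\sqrt{n-2\Re q}\bigr)^2 .
\]
Minkowski's inequality and \eqref{eq:mass} now give
\[
\int\bigl(a+|a-q|\bigr)\le\frac12\Bigl[\Bigl(\int n\Bigr)^{1/2}+\Bigl(\int n-4\pi V^2\Bigr)^{1/2}\Bigr]^2 .
\]
Insert this in \eqref{eq:almost} and optimize over $\epsilon$ using \eqref{eq:n}. This proves (ii). It also proves (i), where $\Sigma=0$ and $\mathcal E=0$.

\paragraph{Sharpness.}
Take uniform initial phases and $v=\varepsilon w_y(\varphi-\omega_0t)$, with $w_y$ from \eqref{eq:skew}. Then $V/A=\sqrt{1-y^2}$ and $\NN_T(v)=(1+y)A$. In the moving frame, $\dot\theta=\omega-\omega_0+\varepsilon w_y(\theta)$.

If $|\omega-\omega_0|>\varepsilon$, then $v'=\frac{\dd}{\dd t}\log|\dot\theta|$ has time average zero along each trajectory. If $|\omega-\omega_0|<\varepsilon$, almost every trajectory tends to the fixed point on the decreasing arc. Therefore
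\[
\lim_{T\to\infty}\frac{-1}{A^2}\int_0^T\langle v'\rho\rangle\,\dd t=\frac1{\|w_y'\|^2}\int_0^{\pi(1-y)}g(\omega_0-\varepsilon w_y)\,(w_y')^2\,\dd\theta .
\]
Since $\int_0^{\pi(1-y)}(w_y')^2\dd\theta=\frac{\pi}{2(1-y)}$, the right side tends to $\pi g(\omega_0)(1+y)=G(1+y)$ as $\varepsilon\to0$. By Cauchy--Schwarz, the quotient on the left is at most $\|\rho-1\|_T/A$. This proves (iii). \qed

%=====================================================================
\section{Proof of the global threshold}\label{app:global}

\paragraph{Mean field.}
Let $Y=\|\rho-1\|_T$, which is finite by Theorem~\ref{thm:response}. On the initial history, $\|p_\rho'\|\le\|P'\|$. So \eqref{eq:gain} gives $\NN_T(v)\le\frac12K\kappa Y+C\sqrt\tau$. Insert this in \eqref{eq:usable}, choosing $\epsilon$ with $(1+\epsilon)K\kappa G<2$. We get $Y^2\le C(1+\tau+\Sigma_0)$ for all $T$. Each $Z_m$ is uniformly continuous in time, because $v$ is bounded and $g$ is integrable. Hence $r_m\to0$, which proves (i).

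\paragraph{Finite fleets.}
A point mass has infinite entropy. We replace it by a narrow cloud that has small entropy at one end of each time block. This is why Theorem~\ref{thm:response}(ii) allows either end.

\begin{lemma}\label{lem:finite}
Let $G<\infty$, and fix $L,M\ge1$ and $\epsilon>0$. Consider a sequence of finite fleets with probability weights $\pi_j$ such that $\sum_j\pi_j\delta_{\omega_j}\to g$ weakly. There are $T_0$ and $N_0$ with the following property. If $N\ge N_0$, $|v'|,|v''|\le L$ and $\dot\varphi_j=\omega_j+v(\varphi_j,t)$, then the weighted order parameters satisfy
\[
R_M(T):=\Bigl(2\sum_{m=1}^M\int_0^Tr_m^2\,\dd t\Bigr)^{1/2}\le G\,\NN_T(v)+\epsilon\sqrt T
\]
for every multiple $T$ of $T_0$.
\end{lemma}

\begin{proof}
Both $A^2$ and $A^2-V^2$ are additive over time intervals. By Minkowski's inequality, the $\ell^2$ sum of $\NN(v)$ over the blocks of a partition is at most $\NN_T(v)$. It therefore suffices to treat $T=T_0$. We take $T=n^n$, with $n$ a large integer.

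The quantile coupling assigns to each rate $\omega$ a job $j(\omega)$, so that job $j$ receives $g$-mass $\pi_j$ and $\omega_{j(\omega)}\to\omega$ in $g$-probability. Let $\varphi_\omega$ be the trajectory of rate $\omega$ that starts at $\varphi_{j(\omega)}(0)$. It stays within $|\omega-\omega_{j(\omega)}|Te^{LT}$ of that job. Choosing $N_0$ last, we may thus replace the fleet by the family $\varphi_\omega$.

Choose $R$ so that the $g$-mass $\epsilon_1$ outside $[-R,R]$ is small. Put $y_\omega(t)=\int_0^tv'(\varphi_\omega(s),s)\,\dd s$, an $L$-Lipschitz function. For $0\le i\le n$, sum the absolute increments of $y_\omega$ on the grid of mesh $n^i$, and let $Q_i$ be the integral of this sum over $[-R,R]$. Then $2RLT\ge Q_0\ge\dots\ge Q_n\ge0$. So some $i\ge1$ has $Q_{i-1}-Q_i\le2RLT/n$.

Cut $[0,T]$ into blocks $I$ of length $T_1=n^i\ge n$, and set $x_I(\omega)=\max_Iy_\omega-\max_{\partial I}y_\omega$. The maximum over $I$ exceeds the maximum over the finer grid by at most $LT_1/n$. If the latter exceeds both endpoint values by $x$, then refining $I$ increases the sum of increments by at least $2x$. Therefore
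\begin{equation}\label{eq:excess}
\sum_I\int_{-R}^Rx_I\,\dd\omega\le3RLT/n .
\end{equation}

Put $\eta=1/(LT_1)$. For $|\omega|\le R$, go to the endpoint of $I$ where $y_\omega$ is larger. Place there the uniform density on the arc of radius $\eta e^{-x_I-1}$ about $\varphi_\omega$, and evolve it across $I$. While a trajectory is within $\eta$ of $\varphi_\omega$, the logarithm of their distance has derivative within $L\eta/2$ of $\dot y_\omega$. The distance thus grows by at most a factor $e^{x_I+1/2}$, and the cloud stays within $\eta$ of $\varphi_\omega$ throughout $I$. Its entropy at the chosen endpoint is $\log(\pi LT_1)+x_I+1$. For $|\omega|>R$, start each block from the uniform density.

The order parameters of this continuum differ from those of the family $\varphi_\omega$ by at most $m\eta+2\epsilon_1$. By \eqref{eq:excess}, its entropy terms satisfy $\sum_I(1+\Sigma_I)\le C(R,L)\,T\log n/n$. Apply \eqref{eq:usable} on each block with a small parameter $\epsilon_2$, and take the $\ell^2$ sum. Since $\NN_T(v)\le2L\sqrt T$, the lemma follows by choosing $\epsilon_1,\epsilon_2$ small, then $n$ large, then $N_0$ large.
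\end{proof}

For (ii), the derivative bounds required by the lemma come from Proposition~\ref{prop:gain}. Since $\sum m^2c_m^2<\infty$, the first inequality in \eqref{eq:gain} gives
\[
\NN_T(v)\le\tfrac12K\kappa R_M(T)+\epsilon_M\sqrt T+C\sqrt\tau,\qquad \epsilon_M\to0\ \text{ as } M\to\infty .
\]
Lemma~\ref{lem:finite} and \eqref{eq:criterion} then yield $\limsup_TR_M(T)/\sqrt T\le C(\epsilon+\epsilon_M)$ for $N\ge N_0$. Here $C$ and $N_0$ do not depend on the delay or the initial state, and $C$ does not depend on $M$. Since $\epsilon$ and $M$ are arbitrary, $\Av[r_m^2]\to0$ uniformly. Finally, $|\Ptot/N-\langle P\rangle|\le\sum c_mr_m$ and $\sum c_m<\infty$. This proves (ii).

\paragraph{Jitter.}
Write $\rho^N$ and $Z^N_m$ for the noisy fleet, and fix a realization of its field $v$. Let $\rho$ and $Z_m$ belong to a noisy continuum with rate density $g$, started from uniform phases and driven by the same $v$.

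Condition this continuum on an auxiliary path $\xi$ of its noise. It then obeys \eqref{eq:transport}, up to rotation, with the field $v(\varphi+\xi(t),t)$. That field has the same $A$ and $V$. Theorem~\ref{thm:response}(i) and averaging over $\xi$ give
\begin{equation}\label{eq:noisy}
\|\rho-1\|_T\le G\,\NN_T(v).
\end{equation}
We claim that, for some constants $C,c>0$,
\begin{equation}\label{eq:sample}
\mathbb E|Z^N_m(t)-Z_m(t)|^2\le Cm^C\bigl(N^{-1}+e^{-ct}\bigr).
\end{equation}

Let $I$ be a bounded interval containing the rates, and let $\mathcal L_s=(\omega+v)\partial_\varphi+D\partial_\varphi^2$. Solve $\partial_s\psi_s+\mathcal L_s\psi_s=0$ backward from $\psi_t=e^{\ii m\varphi}$. In reversed time, $\psi_s'$ is a mean-zero solution of a Fokker--Planck equation. Its drift has deterministic bounds on all $\varphi$-derivatives, because $\chi$ is smooth. The time-one transition density of such an equation on $\TT$ is bounded below by a positive constant \cite{Aronson}. So $\psi'_s$ decays exponentially in $L^1$, and by parabolic smoothing so do its $\varphi$-derivatives. Each $\omega$-derivative solves the same equation with a mean-zero source formed from the previous one, so it decays by Duhamel's formula. Thus
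\[
\|\psi_s'\|_{C^5(I\times\TT)}\le Cm^Ce^{-c(t-s)} .
\]
It follows that $\bar\psi(\omega)=\langle\psi_0\rangle=\int_0^t\langle\mathcal L_s\psi_s\rangle\,\dd s$ is $Cm^C$-Lipschitz. Also $\psi_0-\bar\psi=O(m^Ce^{-ct})$ in $C^5$, and $Z_m(t)=\int g\bar\psi\,\dd\omega$.

Let $\mu_s$ be the empirical measure of the pairs $(\omega_j,\varphi_j)$. By It\^o's formula, $\dd\mu_s=\mathcal L_s^*\mu_s\,\dd s+\dd\mathcal M_s$, where
\[
\mathcal M_s(\psi)=\frac{\sqrt{2D}}N\sum_j\int_0^s\psi'(\omega_j,\varphi_j)\,\dd W_j .
\]
Regard $\mathcal M$ as a martingale in the dual of the Sobolev space $W^{4,2}(I\times\TT)$. Then $\mathbb E\|\mathcal M_t-\mathcal M_s\|^2\le C(t-s)/N$. The function $\psi_s$ depends on future noise. However, $\mu_s-\mathcal M_s$ is absolutely continuous, so the ordinary product rule gives, path by path,
\[
Z^N_m(t)=(\mu_0+\mathcal M_t)(\psi_0)-\int_0^t(\mathcal M_t-\mathcal M_s)(\mathcal L_s\psi_s)\,\dd s .
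\]
Now $\mathcal M_t(\bar\psi)=0$. The choice of quantile rates gives $|\mu_0(\bar\psi)-Z_m(t)|\le Cm^C/N$. The decay estimates then prove \eqref{eq:sample}.

By \eqref{eq:gain}, \eqref{eq:noisy} and \eqref{eq:criterion},
\[
\|\rho-1\|_T\le C\bigl(\sqrt\tau+\|p'_{\rho^N}-p'_\rho\|_T\bigr).
\]
Because $P$ is smooth, \eqref{eq:sample} implies $\mathbb E\|\rho-1\|_T^2\le C(1+\tau+T/N)$. Finally,
\[
|\Ptot/N-\langle P\rangle|\le\|P\|\,\|\rho-1\|+\sum_mc_m|Z_m^N-Z_m| ,
\]
which proves (iii). \qed

%=====================================================================
\section{Proof of the price bounds}\label{app:price}

\paragraph{The extremal law.}
We may assume $G<\infty$. Let $\mu$ be the mean of $g$, and put $\gamma=1/G$ and
\[
Q(z)=\frac1{\CC_g(z)}+\gamma^2\CC_g(z).
\]
In the upper half-plane, $\Im Q=\Im(1/\CC_g)\,(1-\gamma^2|\CC_g|^2)\ge0$. At infinity, $Q(z)=z-\mu+O(1/z)$. The Nevanlinna representation therefore gives a finite measure $\nu\ge0$ with
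\[
Q(z)=z-\mu-\int\frac{\nu(\dd x)}{z-x}.
\]
On $(\bar\omega,\infty)$ the function $\CC_g$ is analytic and positive. So $\nu$ has no mass there, and $Q\ge2\gamma$ there. Letting $z\downarrow\bar\omega$, we get
\[
\cost(g)=\bar\omega-\mu\ge2\gamma+\int\frac{\nu(\dd x)}{\bar\omega-x}\ge\frac2G .
\]
Equality forces $\nu=0$, that is, $1/\CC_g+\gamma^2\CC_g=z-\mu$. This is \eqref{eq:semi} with $\Delta=2\gamma$, which proves (i).

\paragraph{An unstable delay.}
Let $g$ be supported in $[\omega_-,\bar\omega]$ with $\omega_->0$, and let $KG>2$. By the maximum principle and conjugation symmetry, $|\CC_g|$ approaches $G$ along points of the lower half-plane that tend to this interval. So there are $x\ge\omega_-/2$ and $y_0>0$ with
\[
\tfrac12K\,|\CC_g(x-\ii y_0)|\,e^{-3\pi y_0/x}>1 .
\]
For $y\ge y_0$, the argument of $\CC_g(x-\ii y)$ lies in $(0,\pi)$. Define $\tau(y)$ by
\[
x\,\tau(y)=\pi-\vartheta_1+\arg\CC_g(x-\ii y)\in(0,3\pi).
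\]
With $m=1$, $\zeta=x-\ii y$ and $\tau=\tau(y)$, the right side of \eqref{eq:disp} is positive and continuous in $y$. It exceeds $1$ at $y_0$ and tends to $0$ at infinity. Hence it equals $1$ somewhere.

\paragraph{A locked state.}
Let the waveforms be sinusoidal and the throttle linear. Try the field $v=-b\cos(\varphi-\Omega t)$. In the moving frame, put the jobs of rate $\omega$ at the attracting fixed point if $|\omega-\Omega|\le b$, and in the invariant density otherwise. In both cases their first moment is $-\frac b2\CC_{s_b}(\Omega-\omega-\ii0)$, where $s_b$ is the centred semicircle law of radius $b$. The state is self-consistent when
\[
1=-\tfrac12K\,e^{-\ii(\vartheta_1+\Omega\tau)}\,\CC_{g*s_b}(\Omega-\ii0).
\]
The last factor is continuous in $(b,\Omega)$ for $b>0$, and its modulus is at most $2/b$. Off the real axis, $\CC_{g*s_b}\to\CC_g$ as $b\to0$. So for small $b$ the maximum principle gives an $\Omega\ge\omega_--b>0$ where the modulus exceeds $2/K$. Increase $b$ until the modulus equals $2/K$, and choose $\tau$ to match the phase. This state has $r_1=b/K>0$, which completes (ii).

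\paragraph{Safety.}
The semicircle of radius $\Delta>\kappa K$ satisfies \eqref{eq:criterion}, so Theorem~\ref{thm:global} applies. By \eqref{eq:kappa}, $K_m\le\kappa K$. The right side of \eqref{eq:disp} therefore has modulus below $1$. This proves (iii) and the upper bound in \eqref{eq:price}. If $\cost(g)<K$, then $KG>2$ by (i), so $g$ is not safe by (ii). \qed

%=====================================================================
\section{Proof for the unaveraged model}\label{app:full}
Long-time averages are unchanged if we begin at time $\tau$. From then on the delayed phases also solve \eqref{eq:full}.

\paragraph{Weak coupling.}
Over one period $2\pi/\bar\omega$, every present or delayed phase advances by $\bar\omega$ times the elapsed time, up to $O(\varepsilon)$. Since $P$, $\chi$ and $U$ are Lipschitz, the increment of $\varphi_j-\bar\omega t$ over that period is
\[
\frac{2\pi\varepsilon}{\bar\omega}\Bigl(\omega_j-\bar\omega+\VV[\rho(t-\tau)](\varphi_j(t))\Bigr)+O(\varepsilon^2).
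\]
Here $\omega_j$ and $\VV$ are the unscaled quantities. The bracket varies by $O(\varepsilon)$ during the period, because $\VV$ commutes with rotations.

Pass to the rotating frame and the slow time $\varepsilon t$. By Gronwall's inequality, on each window of fixed length $T_0$ the jobs stay within $O(\varepsilon)$ of exact trajectories of the field $\VV[\rho(t-\tau)]$. The constants do not depend on $N$, $\tau$ or the initial state. Apply Lemma~\ref{lem:finite} on each window and take the $\ell^2$ sum. Its conclusion then holds for the jobs themselves, with an extra error $O(\varepsilon)\sqrt T$. The proof of Theorem~\ref{thm:global}(ii) now gives (i).

\paragraph{Fixed coupling.}
Put $p=\Ptot/N$, $u(t)=U(p(t-\tau))$, $W=1-\chi u$ and $a(t)=\langle1/W\rangle^{-1}$. Both $W$ and $a$ lie in $[\ell,1]$. Also $|\dot u(t)|\le k|\dot p(t-\tau)|$, which is uniformly bounded. Introduce a new phase and a new time:
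\[
\theta=\Phi(\varphi,t)=a(t)\int_0^\varphi\frac{\dd x}{W(x,t)},\qquad \dd s=a(t)\,\dd t .
\]
Then, exactly, $\dd\theta_j/\dd s=\omega_j+v(\theta_j,s)$ with $v=\partial_t\Phi/a$. Differentiating gives
\[
\partial_\theta v=\frac1a\,\partial_t\log\frac aW=\frac{\dot u}{a}\Bigl(\frac\chi W-\Bigl\langle\frac\chi W\Bigr\rangle_\theta\Bigr),
\]
where $\langle\cdot\rangle_\theta$ is the average in $\theta$. So $v$ has two bounded $\theta$-derivatives. As $0\le\chi/W\le1/\ell$, its variance is at most $1/(4\ell^2)$. On corresponding time intervals, therefore,
\begin{equation}\label{eq:vfull}
\NN(v)\le2\Bigl(\int\|\partial_\theta v\|^2\dd s\Bigr)^{1/2}\le\ell^{-3/2}\Bigl(\int\dot u^2\,\dd t\Bigr)^{1/2}.
\end{equation}

Next, $\dot p=\frac1N\sum_j\omega_j(P'W)(\varphi_j)$. As a function of $\theta$, $P'W$ has mean zero, squared norm at most $a\|P'\|^2$, and a uniformly bounded derivative. Its Fourier tails are thus uniformly small. Apply Lemma~\ref{lem:finite} with weights proportional to $\omega_j$. The limiting density is $\omega g/\mu$, where $\mu$ is the mean rate, and $G(\omega g/\mu)=G_1/\mu$. By Cauchy--Schwarz and \eqref{eq:vfull},
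\[
\Av[\dot p^2]^{1/2}\le\|P'\|\,G_1\,\ell^{-3/2}\,k\,\Av[\dot p^2]^{1/2}+o(1)\qquad(N\to\infty).
\]
By \eqref{eq:fullcrit}, $\Av[\dot p^2]$ and $\Av[\dot u^2]$ tend to $0$.

Apply Lemma~\ref{lem:finite} again, now with equal weights. It gives $\Av[(p-Q(u))^2]\to0$, where $Q(u)=\langle P/W\rangle/\langle1/W\rangle=\langle P\rangle_\theta$. The derivative $\dd Q/\dd u$ is the covariance in $\theta$ of $P$ and $\chi/W$. Since $a/W\le1/\ell$, Wirtinger's inequality gives
\[
|\dd Q/\dd u|\le\ell^{-1/2}\|P'\|\cdot\frac1{2\ell}.
\]
Letting $z\to0$ in \eqref{eq:fullcrit} shows that $G_1\ge1$. So $Q\circ U$ is $\frac12$-Lipschitz and has a unique fixed point $p_*$. Hence
\[
\Av[(p-p_*)^2]^{1/2}\le o(1)+\tfrac12\Av[(p-p_*)^2]^{1/2},
\]
which proves (ii). \qed

%=====================================================================
\end{document}
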